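# Principal Component Analysis in Reproducing Kernel Banach Spaces: Representer Theorems and Optimal Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many samples are needed for principal component analysis (PCA) in a reproducing kernel Banach space. If the feature space has nontrivial type and cotype $q$, then $m$ components can be learned with excess error $\varepsilon$ from about $m^{1+q/2}/\varepsilon^{q+1}$ samples, whatever the dimension and the distribution. If its norm is $q$-uniformly convex, about $m^{1+q/2}/\varepsilon^{q}$ samples suffice. Up to logarithmic factors, both bounds are optimal over their classes, jointly in $m$ and $\varepsilon$. Moreover, every infinite-dimensional feature space attains its exponent of $\varepsilon$ in the first bound under some equivalent norm. In particular, PCA is learnable in all equivalent norms if and only if the space has nontrivial type. The upper bounds rest on two representer theorems.

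**Keywords:** reproducing kernel Banach spaces, principal component analysis, representer theorems, minimax rates, type and cotype

## 1. Introduction

Describing data by a few linear features is a basic task in machine learning. Let $\Phi$ map an input space $X$ into the unit ball of a Banach space $\mathcal W$, and write $\mathbb N_n:=\{1,\dots,n\}$. Given features $w_j:=\Phi(x_j)$, $j\in\mathbb N_n$, kernel *principal component analysis* (PCA) looks for a subspace $V\subseteq\mathcal W$ of dimension at most $m$ for which

$$\mathcal D(V):=\frac1n\sum_{j\in\mathbb N_n}\operatorname{dist}(w_j,V)^2\tag{1}$$

is small. When the features are drawn independently from an unknown distribution $\mu$, the real objective is

$$\mathcal E_\mu(V):=\int\operatorname{dist}(w,V)^2\,d\mu(w).\tag{2}$$

If $\mathcal W$ is a Hilbert space, the minimizer of (1) comes within $O(\sqrt{m/n})$ of the minimum of (2) (Shawe-Taylor et al., 2005; Blanchard et al., 2007; see also Maurer and Pontil, 2010; Reiß and Wahl, 2020). This bound does not involve the dimension, which is what justifies infinite-dimensional feature spaces.

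Zhang, Xu and Zhang (2009) introduced reproducing kernel Banach spaces (RKBS) and the subclass of semi-inner-product (s.i.p.) RKBS, whose feature spaces are uniformly convex and uniformly Fréchet differentiable. They studied four learning schemes and proved representer theorems for three. For the fourth, PCA, they formulated (1) and observed that the Hilbert space analysis breaks down. They proposed a Euclidean substitute and asked for further analysis.

This paper treats the original problem. It is not convex and does not reduce to an eigenvalue problem. Worse, (1) need not converge to (2) uniformly in $V$ at any distribution-free rate, even for $m=1$ and an s.i.p. norm arbitrarily close to a Hilbert norm (Section 5.3). Nevertheless its sample complexity can be determined. Omitting logarithms, the number of samples needed for excess error $\varepsilon$, in the worst case over each class, is as follows.

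| Feature space | Number of samples |
|---|---|
| $q$-uniformly convex | $m^{1+q/2}/\varepsilon^{q}$ |
| nontrivial type and cotype $q$ | $m^{1+q/2}/\varepsilon^{q+1}$ |
| no nontrivial type | infinite |

Every s.i.p. RKBS falls under the second row for some $q$, and $L^r$ feature spaces, $1<r<\infty$, fall under the first with $q=\max\{r,2\}$. The case $q=2$ shows that the Hilbert space bound $m/\varepsilon^2$ is fragile. An arbitrarily small perturbation of the norm can raise it to $m^2/\varepsilon^2$, and an equivalent norm can raise it to $m^2/\varepsilon^3$, but no further.

We know of no earlier dimension-free rates for (2) in general Banach spaces. The closest work concerns entrywise $\ell^p$ approximation of a given matrix (Ban et al., 2019; Anderson et al., 2026). In particular, Woodruff and Yasuda (2024) obtained weak coresets for multiple $\ell^q$ regression with the exponents that appear in Theorem 5. The role of type in learning *linear* functionals is known (Gurvits, 2001; Ashlagi et al., 2026), as is learning without uniform convergence in *convex* problems (Shalev-Shwartz et al., 2010).

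Several of our tools are borrowed. Enumerating the coefficients of a small sample is used by Inaba et al. (1994) and Ban et al. (2019). We combine it with subsample averaging (Bühlmann and Yu, 2002), leave-one-out arguments (Haussler et al., 1994; Bousquet and Elisseeff, 2002; Forster and Warmuth, 2002) and sample compression (Littlestone and Warmuth, 1986). Feldman (2016) used random subsets of a code to defeat empirical risk minimization. We make them defeat every learning rule.

Section 2 contains preliminaries. We prove the representer theorems in Section 3, the learning rates in Section 4, and their optimality in Section 5. Section 6 concludes, and the appendix contains one technical lemma.

## 2. Principal Component Analysis in Banach Spaces

All spaces are real and $\mathcal W$ is separable. Exponents $q\in[2,\infty]$ and $p\in[1,2]$ always satisfy $1/p+1/q=1$. We write $|\cdot|$ for the Euclidean norm and $t_+:=\max\{t,0\}$. An *operator*, without qualification, is a linear map from $\mathbb R^m$ to $\mathcal W$.

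**Definition 1** *A **learning rule** is a Borel map from samples $(w_j:j\in\mathbb N_n)$ to operators. Its output $\hat V$ is the range of the operator. The **minimax excess error** of PCA in $\mathcal W$ is*

$$\mathcal M(\mathcal W;m,n):=\inf_{\hat V}\ \sup_\mu\Big(\mathbb E\,\mathcal E_\mu(\hat V)-\inf_{\dim V\le m}\mathcal E_\mu(V)\Big),$$

*where $\mu$ runs over the Borel probability measures on the unit ball of $\mathcal W$ and the sample has law $\mu^n$.*

For an s.i.p. reproducing kernel $G(x,y)=[\Phi(x),\Phi(y)]_{\mathcal W}$, the restriction to the unit ball means $G(x,x)\le1$. Conversely, let $\mathcal W$ be uniformly convex and uniformly Fréchet differentiable. Then the inclusion of its unit ball is the feature map of an s.i.p. RKBS (Zhang et al., 2009, Theorem 10).

The dual $\mathcal W^*$ has **type** $p$ with constant $T$ if

$$\mathbb E\Big\|\sum_i\epsilon_ig_i\Big\|\le T\Big(\sum_i\|g_i\|^p\Big)^{1/p}$$

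for all finite families $g_i\in\mathcal W^*$, where the $\epsilon_i$ are independent random signs. Let $q_{\mathcal W}\in[2,\infty]$ be conjugate to the supremum of such $p$. It is unchanged by equivalent renorming. By Pisier (1982), $q_{\mathcal W}<\infty$ exactly when $\mathcal W$ has nontrivial type, that is, some type greater than one. In that case $\mathcal W^*$ has type $p$ if and only if $\mathcal W$ has cotype $q$. Uniformly convex spaces have nontrivial type.

For $q<\infty$, we call $\mathcal W$ **$q$-uniformly convex** if there is $c>0$ such that

$$\Big\|\frac{v+w}2\Big\|^q\le\frac{\|v\|^q+\|w\|^q}2-c\|v-w\|^q,\qquad v,w\in\mathcal W.\tag{3}$$

This is equivalent to a modulus of convexity of power type $q$. It holds for $L^r$ and the Schatten class $S_r$, $1<r<\infty$, with $q=\max\{r,2\}$ (Ball et al., 1994).

We need three known facts. Part (a) below is the decomposition of John (1948) for the minimal ellipsoid, sparsified by the theorem of Batson et al. (2012). Part (b) follows from the change of density of Lewis (1978).

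**Lemma 2** *(a) Let $V$ be an $m$-dimensional normed space. There is an isomorphism $J:\mathbb R^m\to V$ with $|a|\le\|Ja\|\le\sqrt m|a|$, and there are $b_k^\circ\in\mathbb R^m$ and $\lambda_k\ge0$, $k\in\mathbb N_{4m}$, such that*

$$|b_k^\circ|=\|Jb_k^\circ\|=1,\qquad I\preceq\sum_k\lambda_kb_k^\circ(b_k^\circ)^T\preceq9I.$$

*(b) For $2\le q<\infty$ and finitely many $a_i\in\mathbb R^m$, the numbers*

$$\tau_i:=\sup_{b\in\mathbb R^m}\frac{|b\cdot a_i|^q}{\sum_k|b\cdot a_k|^q}\qquad(0/0:=0)$$

*satisfy $\sum_i\tau_i\le m^{q/2}$.*

**Lemma 3** (Maurey and Pisier, 1976) *If $E$ is an infinite-dimensional Banach space and $p$ is the supremum of its types, then every finite-dimensional subspace of $L^p$ is $2$-isomorphic to a subspace of $E$.*

## 3. Representer Theorems

We shall show that any subspace can be replaced, at small cost, by one reconstructed from $s$ data points and $O(sm)$ numbers of bounded precision. In this section, $w_1,\dots,w_n$ are fixed points of the unit ball, $n\ge6$, $m\le s\le n$, and $\dim\mathcal W\ge m$.

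Set $\mathbb G:=n^{-2}\mathbb Z\cap[-3,3]$. A **label** is a pair $(a,r)\in\mathbb G^m\times\mathbb G$. An $m$-dimensional subspace $V$ labels the data as follows. Put $\rho_j:=\operatorname{dist}(w_j,V)$ and take $J$ from Lemma 2. A nearest point of $V$ to $w_j$ has norm at most $2$. Rounding its coordinates, we obtain labels $(a_j,r_j)$ with

$$|a_j|\le3,\qquad\|w_j-Ja_j\|\le\rho_j+\frac1n<r_j\le\rho_j+\frac2n.\tag{4}$$

The conclusions of both theorems below become stronger when $V$ is enlarged. In their proofs we therefore assume $\dim V=m$ and use the labels (4).

### 3.1 Feature Spaces of Nontrivial Type

Fix a dense sequence of operators. Suppose we are given $b_k\in\mathbb G^m$, $k\in\mathbb N_{4m}$, and labelled points $(w_i,a_i,r_i)$, $i\in\mathbb N_s$. For $I\subseteq\mathbb N_s$, let $U_I$ be the first operator $U$ in the sequence that satisfies

$$\|Ub_k\|<2\quad(k\in\mathbb N_{4m}),\qquad\|w_i-Ua_i\|<r_i\quad(i\in I),\tag{5}$$

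and let $U_I:=0$ if there is none. We call $2^{-s}\sum_IU_I$ the **averaged fit**.

**Theorem 4** (Representer Theorem) *Suppose that $\mathcal W^*$ has type $p>1$ with constant $T$. For every subspace $V$ of dimension at most $m$ there are $s$ data points, possibly repeated, with labels and vectors $b_k$, such that the range $V'$ of the averaged fit satisfies*

$$\frac1n\sum_{j\in\mathbb N_n}\big(\operatorname{dist}(w_j,V')-\operatorname{dist}(w_j,V)\big)_+\le72T\sqrt m\,s^{-1/q}+\frac2n.$$

**Proof** Round the vectors $b_k^\circ$ of Lemma 2 to $b_k\in\mathbb G^m$, so that $|b_k-b_k^\circ|\le\sqrt m/n^2$. Then $\|Jb_k\|<2$. Taking traces gives $\sum_k\lambda_k\le9m$. Hence

$$\Big(\sum_k\lambda_k(a\cdot b_k)^2\Big)^{1/2}\ge\Big(1-\frac{3m}{n^2}\Big)|a|\ge\frac{|a|}2,$$

that is, $A:=\sum_k\lambda_kb_kb_k^T\succeq I/4$. With $c_{jk}:=b_k\cdot A^{-1}a_j$, we have

$$a_j=\sum_k\lambda_kc_{jk}b_k,\qquad\sum_k\lambda_kc_{jk}^2=a_j\cdot A^{-1}a_j\le36.\tag{6}$$

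Consider any $N:=s+1$ of the labelled data points, reindexed by $\mathbb N_N$. The conditions (5) are open and $J$ satisfies them. Thus $U_I$ satisfies them for every $I\subseteq\mathbb N_N$.

Let $I:=\{i:\epsilon_i=1\}$ be a uniformly random subset, and set $U_i^\pm:=\mathbb E[U_I\mid\epsilon_i=\pm1]$. Then $U_i^-$ is the averaged fit of the $s$ points other than the $i$th, while $\|w_i-U_i^+a_i\|\le r_i$ by convexity. Choose $g_i$ in the unit ball of $\mathcal W^*$ norming $(U_i^+-U_i^-)a_i$. We obtain

$$(\|w_i-U_i^-a_i\|-r_i)_+\le\|(U_i^+-U_i^-)a_i\|=2\,\mathbb E\,\epsilon_ig_i(U_Ia_i).$$

We sum over $i$ and use (5), (6), the type inequality, and the inequalities of Hölder and Cauchy–Schwarz:

$$\begin{aligned}\sum_i(\|w_i-U_i^-a_i\|-r_i)_+&\le4\sum_k\lambda_k\,\mathbb E\Big\|\sum_i\epsilon_ic_{ik}g_i\Big\|\\&\le4TN^{1/p-1/2}\sum_k\lambda_k\Big(\sum_ic_{ik}^2\Big)^{1/2}\\&\le4TN^{1/p-1/2}(9m)^{1/2}(36N)^{1/2}=72T\sqrt m\,N^{1/p}.\end{aligned}$$

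Now draw the $N$ points independently and uniformly from the data. By symmetry, the last term of the sum on the left has expectation at most $72T\sqrt m\,s^{-1/q}$. Therefore some choice of the first $s$ points has an averaged fit $U$ with

$$\frac1n\sum_j(\|w_j-Ua_j\|-r_j)_+\le72T\sqrt m\,s^{-1/q}.$$

The result follows from $r_j\le\rho_j+2/n$. ■

### 3.2 Uniformly Convex Feature Spaces

Let $\mathcal W$ be $q$-uniformly convex and put $\varphi(t):=t^2+(t-1)_+^q$. Comparing second derivatives shows that $\varphi(t)-c't^q$ is convex and nondecreasing on $[0,\infty)$ for small $c'>0$. By (3), there is $c_0>0$ such that

$$\varphi\Big(\Big\|\frac{v+w}2\Big\|\Big)\le\frac{\varphi(\|v\|)+\varphi(\|w\|)}2-c_0\|v-w\|^q.\tag{7}$$

For a labelled point $(w_i,a_i,r_i)$ set $\varphi_i(t):=\varphi(t)+(t-r_i)_+$. The **penalized fit** of a finite list of labelled points is the operator that minimizes $\sum_i\varphi_i(\|w_i-Ua_i\|)$ and vanishes on the orthogonal complement of the $a_i$. It exists by reflexivity. By (7), it is unique and depends continuously on the $w_i$.

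**Theorem 5** (Representer Theorem) *Suppose that $\mathcal W$ is $q$-uniformly convex. For every subspace $V$ of dimension at most $m$ there are $s$ labelled data points, possibly repeated, such that the range $V'$ of their penalized fit satisfies*

$$\mathcal D(V')-\mathcal D(V)+\frac1n\sum_{j\in\mathbb N_n}\big(\operatorname{dist}(w_j,V')-\operatorname{dist}(w_j,V)\big)_+\le C\Big(\frac{m^{q/2}}s\Big)^{\frac1{q-1}}+\frac6n,$$

*where $C$ depends only on $q$ and the constant in (3).*

**Proof** Draw $N:=s+1$ labelled data points independently and uniformly, and reindex them by $\mathbb N_N$. Let $U$ be the penalized fit of the first $s$ and $U'$ that of all $N$. Let $V'$ be the range of $U$, and put

$$t:=\|w_N-U'a_N\|,\qquad e:=\|(U-U')a_N\|,\qquad\rho':=\operatorname{dist}(w_N,V').$$

Then $\rho'\le\min\{1,t+e\}$.

Let $F$ be the objective minimized by $U'$. Comparing $U'$ with $(U+U')/2$ by (7), and then using the minimality of $U$, we find

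$$2c_0\sum_{i\in\mathbb N_N}\|(U-U')a_i\|^q\le F(U)-F(U')\le\varphi_N(t+e)-\varphi_N(t).$$

Let $\tau_N$ be as in Lemma 2(b) for $a_1,\dots,a_N$. Applying a norming functional of $(U-U')a_N$ shows that $e^q\le\tau_N\sum_i\|(U-U')a_i\|^q$. Thus

$$2c_0e^q\le\tau_N\big(\varphi_N(t+e)-\varphi_N(t)\big).\tag{8}$$

We claim that

$$\varphi_N(\rho')\le\varphi_N(t)+C\tau_N^{1/(q-1)}.\tag{9}$$

This is clear if $t\ge1$. It is also clear if $\tau_N>c_0/4$, because $\varphi_N(\rho')\le2$. In the remaining case, the right side of (8) is at most $4\tau_N(e+e^q)$, which gives $e\le(4\tau_N/c_0)^{1/(q-1)}$. Since $\varphi_N$ is nondecreasing and $3$-Lipschitz on $[0,1]$, (9) follows.

By symmetry and concavity, $\mathbb E\,\tau_N^{1/(q-1)}\le(m^{q/2}/N)^{1/(q-1)}$. By symmetry and (4),

$$\mathbb E\,\varphi_N(t)=\frac{\mathbb EF(U')}N\le\frac{\mathbb EF(J)}N\le\mathcal D(V)+\frac4n.$$

Finally, $\varphi_N(\rho')\ge\rho'^2+(\rho'-\rho_N)_+-2/n$. Taking expectations in (9) proves the asserted inequality on average over the first $s$ points, and hence for some choice of them. ■

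## 4. Learning Rates

Let $\mathcal L_s$ be the finite list of ranges of all fits obtained from $s$ sample points, with all possible labels and, for averaged fits, all possible $b_k$. The members of $\mathcal L_s$ have at most $\exp(Csm\log n)$ descriptions by indices and grid values. Our learning rule minimizes (1) over $\mathcal L_s$ for a suitable $s$.

A single union bound over this list would give the wrong exponents. The key observation is that, for a near-minimizer of (1), the one-sided estimates of Section 3 become two-sided. This allows us to chain through the lists.

**Theorem 6** *Let $n\ge2$, $2\le q<\infty$, and $\xi:=m^{1+q/2}(\log n)/n$.*

*(a) If $\mathcal W^*$ has type $p$, then $\mathcal M(\mathcal W;m,n)\le C\xi^{1/(q+1)}$.*

*(b) If $\mathcal W$ is $q$-uniformly convex, then $\mathcal M(\mathcal W;m,n)\le C\xi^{1/q}$ for $q>2$, and $\mathcal M(\mathcal W;m,n)\le C\xi^{1/2}\log n$ for $q=2$.*

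*The constant depends only on $q$ and the type or convexity constant.*

**Proof** We may assume that $n\ge6$, $\xi\le1$ and $\dim\mathcal W\ge m$. Put $u:=q$ in case (a) and $u:=q-1$ in case (b). Let $s_k:=2^km$, and let $K\ge0$ be the largest integer with $s_K\le m^{q/2}\xi^{-u/(u+1)}$. Then $s_K\le n$. Set

$$\delta_k:=C\Big(\frac{m^{q/2}}{s_k}\Big)^{1/u},\qquad\kappa_k:=\frac{s_km\log n}n.$$

Both $\delta_K$ and $\kappa_K$ are of order $\xi^{1/(u+1)}$. Let $\hat V$ minimize $\mathcal D$ over $\mathcal L_{s_K}$, with ties broken by a fixed order of the descriptions.

Write $\mu_n$ for the empirical measure and $h_V:=\operatorname{dist}(\cdot,V)^2$. On the unit ball, $h_{V'}-h_V\le2(\sqrt{h_{V'}}-\sqrt{h_V})_+$. Hence Theorem 4 or Theorem 5 gives, for every $V$ and every $k\le K$, some $V'\in\mathcal L_{s_k}$ with

$$\mathcal D(V')-\mathcal D(V)+\tfrac12\mu_n(h_{V'}-h_V)_+\le\delta_k.\tag{10}$$

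In particular, $\mathcal D(\hat V)\le\inf_V\mathcal D(V)+\delta_K$.

Apply (10) with $V=\hat V$ to obtain $V_k\in\mathcal L_{s_k}$ for $k<K$. Put $V_K:=\hat V$ and $V_{-1}:=\{0\}$. Since $\mathcal D(V_k)-\mathcal D(\hat V)\ge-\delta_K$ and $|t|=2t_+-t$, we get

$$\mu_n|h_{V_k}-h_{\hat V}|\le4\delta_k+5\delta_K\le9\delta_k,\qquad0\le k\le K.\tag{11}$$

We next bound the deviations of the increments. Fix a description of a member of $\mathcal L_{s_k}$ and one of a member of $\mathcal L_{s_{k-1}}$, taking the zero subspace for the latter when $k=0$. Let $h$ be the difference of the two squared distance functions. It depends on at most $2s_k$ sample points. Condition on these, and apply Bernstein's inequality to the others. For each $g\in\{h_+,(-h)_+\}$, with probability at least $1-2e^{-t}$,

$$|\mu g-\mu_ng|\le\sqrt{\frac{2t\,\mu g}n}+\frac{t+2s_k}n.$$

This inequality also implies $\mu g\le2\mu_ng+4(t+s_k)/n$. Take $t$ to be a large multiple of $s_km\log n$. By a union bound, with probability at least $1-1/n$,

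$$|\mu h-\mu_nh|\le C\big(\sqrt{\kappa_k\,\mu_n|h|}+\kappa_k\big)$$

holds for all $k\le K$ and all pairs of descriptions. On this event, (11) and $\kappa_0\le\xi$ yield

$$(\mu-\mu_n)(h_{\hat V}-h_{\{0\}})\le C\Big(\sqrt\xi+\kappa_K+\sum_{k=1}^K\sqrt{\delta_{k-1}\kappa_k}\Big).$$

If $u>1$, the terms of the sum increase geometrically, and the right side is $O(\xi^{1/(u+1)})$. If $u=1$, each term is $O(\sqrt\xi)$ and $K=O(\log n)$. Off the event, the left side is at most $2$. The theorem follows by taking expectations, since $\mathbb E(\mu-\mu_n)h_{\{0\}}=0$ and $\mathbb E\inf_V\mathcal D(V)\le\inf_V\mathcal E_\mu(V)$. ■

## 5. Optimality of the Rates

We first construct a finite-dimensional problem in which a subspace is hidden, and then build it into a norm. The problem has two kinds of observations. The frequent ones favor subspaces that commit to particular words of a code. The rare ones penalize a wrong commitment, but there are too few of them to reveal the right one.

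### 5.1 A Hidden Subspace

Fix $q\in[2,\infty]$ and $m,d\in\mathbb N$. Put $\gamma:=d^{-1/q}$ and $\sigma:=\gamma\sqrt m$. Let $Y:=\ell^2(\mathbb N_m)\oplus_q\ell^q(\mathbb N_d)$, with elements $y=(a,z)$, and let $e_l$ be the standard basis of $\mathbb R^m$.

A **code** is a family $c_{l,j}\in\{-\gamma,\gamma\}^d$, $l\in\mathbb N_m$, $j\in\mathbb N_M$. A **secret** $\mathbf j=(j_l)\in\mathbb N_M^m$ determines the subspace

$$H_{\mathbf j}:=\operatorname{span}\{(e_l,c_{l,j_l}):l\in\mathbb N_m\}.$$

A **test** is a pair $(l,S)$ with $l\in\mathbb N_m$ and $\emptyset\ne S\subseteq\mathbb N_M$. With it we associate the set

$$K_{l,S}:=\operatorname{conv}\{(e_l,c_{l,j}):j\in S\}.$$

Under the law $\nu_{\mathbf j}$, the index $l$ is uniform and $S$ is uniform among the sets containing $j_l$. Thus $H_{\mathbf j}$ meets $K_{l,S}$ almost surely. For a subspace $H\subseteq Y$, define

$$\beta_i(H):=\sup\{z_i:(a,z)\in H,\ \|(a,z)\|\le1\},$$

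$$\beta(H):=\frac1\sigma\Big(\frac1d\sum_{i\in\mathbb N_d}\beta_i(H)^2\Big)^{1/2},\qquad\pi_{\mathbf j}(H):=\mathbb E_{\nu_{\mathbf j}}\operatorname{dist}(H,K_{l,S}).$$

**Lemma 7** *There is $C_0\ge2$, depending only on $q$ if $q<\infty$ and equal to $2\sqrt m$ if $q=\infty$, and for each $\theta\in(0,1)$ there is $c_\theta\in(0,1/3)$, with the following property. Suppose that $c_\theta d\ge m^{q/2}$, or $c_\theta d\ge m$ if $q=\infty$. Then the code can be chosen so that:*

*(a) At least three quarters of the secrets are **good**, meaning that for every $i\in\mathbb N_d$ the space $H_{\mathbf j}$ contains a vector $y_i$ of norm at most $C_0$ whose coordinate $z_i$ equals $\sigma$.*

*(b) Every subspace $H$ of dimension at most $m$ has $\beta(H)\le\sqrt2$.*

*(c) Let $\mathbf j$ be uniform. Given $\mathbf j$, make $n$ independent observations. Each is a test with law $\nu_{\mathbf j}$ with probability $\omega$, and otherwise a uniform element of $\mathbb N_d$. If $n\omega\le c_\theta md$, then any subspace $H$ of dimension at most $m$ computed from the observations, possibly with independent randomization, satisfies*

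$$\beta(H)\le2\theta\quad\text{or}\quad\pi_{\mathbf j}(H)\ge c_\theta\tag{12}$$

*with probability at least $3/4$.*

**Proof** Give $Y$ the auxiliary inner product

$$\langle(a,z),(a',z')\rangle:=a\cdot a'+\frac{z\cdot z'}{d\gamma^2}.$$

Its norm is at most $\sqrt2\|\cdot\|$, and each $(0,c_{l,j})$ is a unit vector.

Let $k:=\lfloor d\theta^4/1000\rfloor$ and $M:=4^k$. Choose all $c_{l,j}$ independently and uniformly. By Hoeffding's inequality, the condition

$$\langle(0,c_{l,j}),(0,c_{l,j'})\rangle\le\theta^2/8\qquad\text{for all }l\text{ and all }j\ne j'\tag{13}$$

fails with probability at most $mM^2e^{-d\theta^4/128}$. Since $m\le d$ and $d\ge1/c_\theta$, this is less than $1/2$ when $c_\theta$ is small.

For (a), let $\gamma r_i$ be the $i$th row of the matrix with columns $c_{l,j_l}$, and set

$$y_i:=m^{-1/2}\sum_lr_{il}(e_l,c_{l,j_l}).$$

Its coordinate $z_i$ is $\sigma$. If $q=\infty$, its norm is $\sqrt m$. Otherwise,

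$$\|y_i\|^q=1+\frac{m^{q/2}}d+\frac1d\sum_{i'\ne i}\Big|\frac{r_i\cdot r_{i'}}{\sqrt m}\Big|^q.$$

Given $\mathbf j$ and $r_i$, the terms of the last sum are independent. By Khintchine's inequality, their second moments are bounded in terms of $q$. Chebyshev's inequality then gives $\mathbb P(\|y_i\|>C_0)\le1/(10d)$ for suitable $C_0$. So the expected fraction of bad secrets is at most $1/10$, and with probability at least $3/5$ this fraction is at most $1/4$. We fix a code satisfying both (a) and (13).

For (b), let $P$ be the orthogonal projection onto $H$, and let $\theta_l\le1$ be the auxiliary distance from $(e_l,0)$ to $H$. Complete the vectors $(e_l,0)$ to an orthonormal basis by the normalized coordinate vectors $o_i$ of $\mathbb R^d$. Since $\operatorname{tr}P\le m$, we have $\sum_i\langle Po_i,o_i\rangle\le\sum_l\theta_l^2$. Since $z_i=\gamma\sqrt d\,\langle y,o_i\rangle$, we have $\beta_i(H)^2\le2\gamma^2d\,\langle Po_i,o_i\rangle$. Therefore

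$$\beta(H)^2\le\frac2m\sum_l\theta_l^2\le2.\tag{14}$$

For (c), we attach to $H$ a short list $L_l$ of guesses for each $j_l$. If $\theta_l<\theta$, put $L_l:=\emptyset$. Otherwise, choose a unit vector $\phi_l\perp H$ with $\langle\phi_l,(e_l,0)\rangle=\theta_l$, and put

$$L_l:=\{j:\langle\phi_l,(0,c_{l,j})\rangle\le-\theta/2\}.$$

Summing the vectors $(0,c_{l,j})$ over $L_l$ and using (13) gives $|L_l|^2\theta^2/4\le|L_l|+|L_l|^2\theta^2/8$. Hence $|L_l|\le8/\theta^2$.

Let $n_l$ be the number of observed tests with index $l$. Compare the law of the observations with the law in which the sets $S$ of those tests are uniform among all subsets of $\mathbb N_M$. The second law does not depend on $j_l$, and the first has density at most $2^{n_l}$ with respect to it. Averaging over $j_l$ gives

$$\mathbb P(j_l\in L_l)\le\mathbb P(n_l>k)+\frac{2^k}M\cdot\frac8{\theta^2}\le\frac{c_\theta d}k+\frac8{2^k\theta^2}\le\frac{\theta^2}8$$

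for small $c_\theta$. Thus, with probability at least $3/4$, at most $\theta^2m/2$ indices satisfy $j_l\in L_l$.

Suppose that this happens and that $\beta(H)>2\theta$. By (14), more than $\theta^2m$ indices have $\theta_l\ge\theta$. At least $\theta^2m/2$ of them have $j_l\notin L_l$. For such an index, a fresh set $S$ misses $L_l$ with probability at least $2^{-8/\theta^2}$. When it does, $\langle\phi_l,\cdot\rangle\ge\theta/2$ on $K_{l,S}$, and so $\operatorname{dist}(H,K_{l,S})\ge\theta/3$. Consequently $\pi_{\mathbf j}(H)\ge2^{-8/\theta^2}\theta^3/6$, which is at least $c_\theta$ if $c_\theta$ is small. ■

We now turn observations into vectors. A **tag** $\alpha$ is an observation together with a number in $\mathbb N_B$. This number is drawn uniformly and independently, and $B$ will be large. Let $\mathcal A$ be the set of tags. Define the **block**

$$Z:=Y\oplus_q\ell^2(\mathcal A),$$

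with elements $(y,t)$, and let $f_\alpha$ be the unit vectors of $\ell^2(\mathcal A)$. Each tag has probability at most $1/B$. Hence every orthogonal projection $P$ of rank at most $m$ on $\ell^2(\mathcal A)$ satisfies

$$\mathbb E_\alpha|Pf_\alpha|\le\sqrt{m/B}.\tag{15}$$

For a nonempty compact convex subset $K$ of the unit ball of $Y$, define the seminorm

$$N_{\alpha,K}(y,t):=\sup_{\psi\in Y^*,\ \|\psi\|\le1}\Big|\Big(1-\frac14\max_K\psi\Big)t_\alpha-\frac14\psi(y)\Big|.$$

It has the following two properties:

$$\tfrac14\|y\|\le N_{\alpha,K}(y,t)\le2\|(y,t)\|,\quad\text{with equality on the left if }t_\alpha=0;\tag{16}$$

$$N_{\alpha,K}(f_\alpha-y)\ge1+\tfrac14\operatorname{dist}(y,K),\quad\text{with equality if }\|y\|\le1.\tag{17}$$

For the left side of (16), take $\psi$ norming $y$ or $-y$, according to the sign of $t_\alpha$. For (17), use $\operatorname{dist}(y,K)=\sup_{\|\psi\|\le1}(\psi(y)-\max_K\psi)$.

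### 5.2 Arbitrary Feature Spaces

**Theorem 8** *(a) Let $\mathcal W$ be infinite-dimensional and $q:=q_{\mathcal W}$. There is an equivalent norm on $\mathcal W$ under which*

$$\mathcal M(\mathcal W;m,n)\ge c(m)\,n^{-1/(q+1)}\qquad\text{for all }m,n,$$

*where $c(m)>0$. For $q=\infty$, the right side is $c(m)$.*

*(b) For $2\le q<\infty$, there are an equivalent norm on $\ell^q$ and $c>0$ such that*

$$\mathcal M(\ell^q;m,n)\ge c\min\Big\{1,\Big(\frac{m^{1+q/2}}n\Big)^{1/(q+1)}\Big\}\qquad\text{for all }m,n.$$

**Proof** We construct one block for each pair $(m,n)$, using Lemma 7 with $\theta:=1/(8C_0)$. If $q<\infty$, take

$$d:=\big\lceil c_\theta^{-1}\max\{m^{q/2},(n/\sqrt m)^{q/(q+1)}\}\big\rceil,\qquad\omega:=\sigma/2.$$

Then $\sigma\le1$, $n\omega\le c_\theta md$, and $\omega$ has the order of the minimum in (b). If $q=\infty$, take $\omega:=1/2$ and $d\ge(m+n)/c_\theta$. In that case $c_\theta$ depends on $m$ but not on $n$.

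If the tag $\alpha$ carries a test $(l,S)$, set $K_\alpha:=K_{l,S}$. If it carries $i\in\mathbb N_d$, set

$$K_\alpha:=\{y:\|y\|\le C_0,\ z_i\ge\sigma\}.$$

All these sets lie in the ball of radius $C_0$. For a good secret, $H_{\mathbf j}$ meets $K_\alpha$ almost surely.

For a tag carrying $i$, any $y\in H$ within distance $\sigma\le C_0$ of $K_\alpha$ has norm at most $2C_0$. Its coordinate $z_i$ is therefore at most $2C_0\beta_i(H)$, and so

$$\operatorname{dist}(H,K_\alpha)\ge\sigma-2C_0\beta_i(H).$$

When $\beta(H)\le2\theta$, the average of the right side over $i$ is at least $\sigma/2$. Either alternative in (12) thus implies

$$\mathbb E_\alpha\operatorname{dist}(H,K_\alpha)\ge c_\theta\omega.\tag{18}$$

Enumerate the blocks as $Z_k$. Lemma 11 in the appendix provides maps $Q_k:\mathcal W\to Z_k$ of norm at most $2$. It also provides, in each block, lifts $x_\alpha$ of $f_\alpha$ and $u_{l,j}$ of $(e_l,c_{l,j})$, of norms at most $4$ and $8$ respectively. These lifts are annihilated by the maps of all other blocks.

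In each block, put $\lambda:=1/(C_0\sqrt m)$ and $N_k:=\max_\alpha N_{\alpha,\lambda K_\alpha}$. By (16), the formula

$$|\!|\!|w|\!|\!|:=\max\Big\{\frac{\|w\|}{12},\ \sup_kN_k(Q_kw)\Big\}$$

defines an equivalent norm, and $|\!|\!|x_\alpha|\!|\!|\le2$. From now on, distances in $\mathcal W$ refer to this norm.

Fix the block $Z_k$ belonging to $(m,n)$. For a good secret, let $V_{\mathbf j}:=\operatorname{span}\{u_{l,j_l}:l\in\mathbb N_m\}$. A point $y=(a,z)$ of $H_{\mathbf j}\cap\lambda K_\alpha$ has $\|y\|\le1$ and $\sum_l|a_l|\le1$. Hence $v:=\sum_la_lu_{l,j_l}$ satisfies $\|x_\alpha-v\|\le12$ and $Q_k(x_\alpha-v)=f_\alpha-y$. By (16) and (17),

$$\operatorname{dist}(x_\alpha,V_{\mathbf j})\le1\quad\text{almost surely}.\tag{19}$$

Now let $V$ be any subspace of dimension at most $m$. Let $H$ be the $Y$-component of $Q_kV$, and let $P$ project orthogonally onto its $\ell^2(\mathcal A)$-component. A nearest point $v\in V$ to $x_\alpha$ has $|\!|\!|v|\!|\!|\le4$. So $Q_kv=(y,t)$ satisfies $|t_\alpha|\le96|Pf_\alpha|$. Since $N_{\alpha,\lambda K_\alpha}$ depends on $t$ only through $t_\alpha$, (16) and (17) give

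$$\operatorname{dist}(x_\alpha,V)\ge1+\frac\lambda4\operatorname{dist}(H,K_\alpha)-192|Pf_\alpha|.$$

Using $r^2\ge2r-1$ and (15), we obtain

$$\mathbb E_\alpha\operatorname{dist}(x_\alpha,V)^2\ge1+\frac\lambda2\,\mathbb E_\alpha\operatorname{dist}(H,K_\alpha)-384\sqrt{m/B}.\tag{20}$$

The number $B$ was at our disposal when the block was built. Choose it so that the last term is at most $\lambda c_\theta\omega/4$.

Let $\mu_{\mathbf j}$ be the law of $x_\alpha/2$, and run any learning rule on it with $\mathbf j$ uniform. With probability at least $1/2$, the secret is good and the output satisfies (12). By (18)–(20), the excess error is then at least $\lambda c_\theta\omega/16$. Since excess errors are nonnegative, $\mathcal M\ge\lambda c_\theta\omega/32$. This proves (a).

For (b), take $\mathcal W$ to be the $\ell^q$-sum of the blocks. As an $\ell^q$-sum of finite-dimensional Hilbert spaces, it is isomorphic to $\ell^q$ (Pełczyński, 1960). Let the $Q_k$ be the coordinate projections, and lift by inclusion. Now $\|x_\alpha-v\|\le1+\|y\|$ in the proof of (19), so we may take $\lambda:=1/C_0$. The rest of the argument is unchanged. ■

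Theorems 6(a) and 8(a) together classify all feature spaces.

**Corollary 9** *Let $\mathcal W$ be infinite-dimensional and $m\in\mathbb N$. Then $\mathcal M(\mathcal W;m,n)\to0$ under every equivalent norm if and only if $\mathcal W$ has nontrivial type. More precisely,*

$$\min_{\text{equivalent norms}}\ \liminf_{n\to\infty}\frac{-\log\mathcal M(\mathcal W;m,n)}{\log n}=\frac1{q_{\mathcal W}+1}.$$

### 5.3 S.i.p. Feature Spaces

The norms just constructed need not be uniformly convex or smooth. We now show that Theorem 6(b) is optimal even among feature spaces of s.i.p. RKBS.

**Theorem 10** *Let $2\le q<\infty$ and $0<\eta\le1$. There is a $q$-uniformly convex and uniformly Fréchet differentiable space $\mathcal W$, which is $(1+2\eta)$-isomorphic to a subspace of $L^q$, such that*

$$\mathcal M(\mathcal W;m,n)\ge c\min\Big\{1,\Big(\frac{m^{1+q/2}}n\Big)^{1/q}\Big\}\qquad\text{for all }m,n,$$

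*where $c>0$ depends only on $q$ and $\eta$.*

**Proof** Let $(\mathcal W,\|\cdot\|)$ be an $\ell^q$-sum of blocks, one for each pair $(m,n)$. It is isometric to a subspace of $L^q$. The parameters of the blocks, which will satisfy $\sigma\le1$, are chosen below. So are two constants $R\in(0,1/2]$ and $\Lambda\ge5$ common to all blocks.

To a tag $\alpha$ carrying a test $(l,S)$, assign the seminorm $N_{\alpha,RK_{l,S}}$. To a tag carrying $i\in\mathbb N_d$, assign $|\psi_\alpha|$, where $\psi_\alpha(y,t):=t_\alpha-z_i/4$. Let $N\le2\|\cdot\|$ be the supremum of these seminorms over all tags of all blocks. Define

$$\tilde N(w)^2:=\inf_{w'}\big\{N(w')^2+\Lambda^2\|w-w'\|^2\big\},\qquad|\!|\!|w|\!|\!|^2:=\|w\|^2+\eta\tilde N(w)^2.$$

Then $\tilde N$ is a seminorm, and the Cauchy–Schwarz inequality gives

$$(1+4/\Lambda^2)^{-1}N^2\le\tilde N^2\le N^2.\tag{21}$$

In particular, $\|w\|\le|\!|\!|w|\!|\!|\le(1+2\eta)\|w\|$.

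*Geometry of the norm.* For $v,w$ in the new unit ball, inequality (7) in $L^q$ and the convexity of $\tilde N^2$ give $|\!|\!|(v+w)/2|\!|\!|^2\le1-c_0\|v-w\|^q$. So the new norm is $q$-uniformly convex. In $L^q$ we also have (Ball et al., 1994)

$$\|w+h\|^2+\|w-h\|^2\le2\|w\|^2+2(q-1)\|h\|^2.$$

Using the same $w'$ at $w$ and at $w\pm h$, we see that $\tilde N$ satisfies this inequality with last term $2(q-1)\Lambda^2\|h\|^2$. Thus the new norm is uniformly smooth, that is, uniformly Fréchet differentiable. Distances from the $f_\alpha$ will refer to it.

*Reduction to $Y$.* Fix a block and a tag $\alpha$. By (16), the coordinate projection onto $Y\oplus\mathbb Rf_\alpha$ is contractive for $N$. It is contractive for $\|\cdot\|$ as well, and hence for $|\!|\!|\cdot|\!|\!|$. Given $V$ of dimension at most $m$, define $H$ and $P$ as in the proof of Theorem 8. A nearest point of $V$ to $f_\alpha$ has norm at most $6$, so its coordinate $t_\alpha$ is at most $6|Pf_\alpha|$ in absolute value. It follows that

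$$\operatorname{dist}(f_\alpha,V)^2\ge\operatorname{dist}(f_\alpha,H)^2-C|Pf_\alpha|\tag{22}$$

for an absolute constant $C$.

*Tags carrying $i\in\mathbb N_d$.* Put $\kappa:=(1+\|\psi_\alpha\|^2/\Lambda^2)^{-1}\in[1/2,1]$. This number is the same for all such tags. We claim that, for $y\in Y$,

$$|\!|\!|f_\alpha-y|\!|\!|^2\ge(1+\|y\|^q)^{2/q}+\eta\kappa(1+z_i/4)^2,\quad\text{with equality if }\|y\|\le1.\tag{23}$$

Indeed, if $N$ is replaced by $|\psi_\alpha|$, the infimum defining $\tilde N(w)^2$ becomes $\kappa\psi_\alpha(w)^2$. This proves the inequality. That infimum is attained at a point $w'$ with $\|w-w'\|\le\|\psi_\alpha\||\psi_\alpha(w)|/\Lambda^2$. For $w=f_\alpha-y$ with $\|y\|\le1$, this distance is at most $1/8$. At such a $w$ we have $\psi_\alpha\ge3/4$, while all the other assigned seminorms are at most $1/4$. All of them are $2$-Lipschitz, so $N(w')=|\psi_\alpha(w')|$. This proves the equality.

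By (23), a nearest point $y\in H$ to $f_\alpha$ has $\|y\|\le2$. For such $y$, the right side of (23) is at least $1+\eta\kappa+c'\|y\|^q-\beta_i(H)\|y\|/2$, where $c'>0$ depends only on $q$. Minimizing over $\|y\|$ gives

$$\operatorname{dist}(f_\alpha,H)^2\ge1+\eta\kappa-C_1\beta_i(H)^p.\tag{24}$$

For a good secret, take $y:=-\lambda y_i$ with $\lambda^{q-1}:=\eta\sigma/(16C_0^q)$. Then $\|y\|\le1$, and (23) gives

$$\operatorname{dist}(f_\alpha,H_{\mathbf j})^2\le1+\eta\kappa+(C_0\lambda)^q-\frac{\eta\lambda\sigma}8=1+\eta\kappa-c_1\sigma^p.\tag{25}$$

The positive constants $C_1$ and $c_1$ depend only on $q$ and $\eta$.

*Tags carrying a test $(l,S)$.* By (17) and (21),

$$\operatorname{dist}(f_\alpha,H)^2\ge1+\eta-\frac4{\Lambda^2}+\frac{\eta R}4\operatorname{dist}(H,K_{l,S}),\tag{26}$$

where the last distance is taken in the original norm of $Y$. If $j_l\in S$, the point $y:=R(e_l,c_{l,j_l})$ has $N(f_\alpha-y)=1$. Hence

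$$\operatorname{dist}(f_\alpha,H_{\mathbf j})^2\le1+\eta+(2R)^q.\tag{27}$$

*Choice of the parameters.* Average (24)–(27) over the tags and use $p\le2$. For a good secret, the mean squared distance to $H$ exceeds that to $H_{\mathbf j}$ by at least

$$(1-\omega)\sigma^p\big(c_1-C_1\beta(H)^p\big)+\omega\Big(\frac{\eta R}4\pi_{\mathbf j}(H)-(2R)^q-\frac4{\Lambda^2}\Big).\tag{28}$$

Choose $\theta$ with $C_1(2\theta)^p\le c_1/2$, and set $L:=4(2C_1+c_1)/(\eta c_\theta)$. Then choose $R$ small and $\Lambda$ large, so that

$$\frac LR\Big((2R)^q+\frac4{\Lambda^2}\Big)\le\frac{c_1}8.$$

These choices depend only on $q$ and $\eta$. For the block of $(m,n)$, put

$$d:=\big\lceil L'\max\{m^{q/2},\sqrt m\,(n/m)^{1/p}\}\big\rceil,\qquad\omega:=L\sigma^p/R.$$

Note that $\sigma^p/d=m^{p/2}d^{-p}$. A large constant $L'$ therefore ensures that $\omega\le1/2$ and that the hypotheses of Lemma 7 hold. Moreover, $\sigma^p$ has the order of the minimum in the theorem.

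If $\beta(H)\le2\theta$, then (28) is at least $(c_1/4-c_1/8)\sigma^p$. If $\pi_{\mathbf j}(H)\ge c_\theta$, then $\beta(H)^p\le2$ shows that (28) is at least $(c_1-c_1/8)\sigma^p$. By (15), we can choose $B$ so that the mean error in (22) is at most $c_1\sigma^p/16$.

Finally, run any learning rule on the law of $f_\alpha/3$, with a uniform secret. With probability at least $1/2$, the secret is good and (12) holds. The excess error is then at least $c_1\sigma^p/144$, which proves the theorem. ■

This space also exhibits the failure of uniform convergence mentioned in the introduction. Take a block with $m=1$, and draw $k$ tags carrying tests from $\nu_{\mathbf j}$. If $M$ is much larger than $2^k$, then with high probability some $j\ne j_1$ belongs to all $k$ sampled sets $S$. A fresh set misses $j$ with probability $1/2$. In that case (13) shows that the line through $(e_1,c_{1,j})$ has distance at least $1/3$ from $K_{1,S}$. By (26), (27) and the choice of $R$ and $\Lambda$, the true error of this line exceeds its empirical error by a positive constant independent of $k$.

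## 6. Conclusion

PCA in its original form can be learned in every s.i.p. RKBS with a bounded kernel and a separable feature space, at a polynomial rate that does not depend on the dimension. The type of the dual feature space decides whether learning is possible in all equivalent norms, and it fixes the worst-case exponent. Uniform convexity of power type $q$ saves exactly one factor of $1/\varepsilon$.

Three questions remain. Our lower bounds concern the worst norm in each class, and the exact rate for the usual norm of $L^r$ may be better. Our learning rule minimizes (1) over a finite list, and we do not know whether the unrestricted minimizer attains the rate of Theorem 6(b). Finally, the rule uses the norm of the feature space, and not only the kernel values, and we make no claim about its computational efficiency.

## Appendix A.

The following lemma was used in the proof of Theorem 8.

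**Lemma 11** *Let $\mathcal W$ be infinite-dimensional and $q:=q_{\mathcal W}$. For $k\in\mathbb N$, let $Z_k$ be a finite $\ell^q$-sum of finite-dimensional Hilbert spaces, and let $F_k\subseteq Z_k$ be finite. There are linear maps $Q_k:\mathcal W\to Z_k$ of norm at most $2$ such that every $z\in F_k$ has a lift $w\in\mathcal W$ with*

$$Q_kw=z,\qquad Q_jw=0\quad(j\ne k),\qquad\|w\|\le4\|z\|.$$

**Proof** Suppose that the maps and lifts have been chosen for $j<k$. Let $E\subseteq\mathcal W^*$ be the span of the ranges of the adjoints $Q_j^*$, $j<k$. It is finite-dimensional. Choose a finite set $\Omega\subseteq\mathcal W$ that contains all earlier lifts, and enough unit vectors that every $e\in E$ is at least $\|e\|/2$ on one of them.

The annihilator $\Omega^\perp$ has finite codimension in $\mathcal W^*$, so it has the same types. The space $Z_k^*$ is isometric to a subspace of $L^p$. Lemma 3 therefore gives a linear map $\Gamma:Z_k^*\to\Omega^\perp$ with $\|\psi\|\le\|\Gamma\psi\|\le2\|\psi\|$. Define $Q_k$ by $\psi(Q_kw):=(\Gamma\psi)(w)$. It has norm at most $2$ and annihilates the earlier lifts.

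For $e\in E$, evaluation on $\Omega$ gives $\|e\|\le2\|e+\Gamma\psi\|$, and hence $\|\psi\|\le3\|e+\Gamma\psi\|$. Put $\mathcal W':=\bigcap_{j<k}\ker Q_j$. The norm of the restriction of $\Gamma\psi$ to $\mathcal W'$ equals $\operatorname{dist}(\Gamma\psi,E)$, so it is at least $\|\psi\|/3$. By the Hahn–Banach theorem, the image under $Q_k$ of the ball of radius $3$ in $\mathcal W'$ contains the open unit ball of $Z_k$. This supplies the lifts of $F_k$ and completes the induction. ■
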